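# The Cost of Restarts in Decentralized Anti-coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical agents who have learned to use distinct channels must learn again whenever one of them is restarted and forgets her channel. How much throughput does this have to cost?

We study the model of Cigler and Faltings with $N$ agents, $C=N-d$ channels and restart probability $r$ per agent and step, as $N\to\infty$, $r\to0$ and $d/N\to0$. We prove that every protocol wastes at least $(1-o(1))H(rN^2/2,d)$ channels per step, where $H$ is an explicit ratio of Bessel functions. The bound allows unlimited memory, communication through collisions, and any coordination signal independent of the restarts. If $r$ is at least inverse polynomial in $N$, protocols that know $N$ and $r$ attain it.

The learning rule of Cigler and Faltings, with one signal value and with restarted agents who begin by monitoring, wastes $(1+o(1))H(rN^2,d)$ channels. The best possible redesign therefore has the same effect as halving the restart rate. Outside this limit, the rule is optimal within a constant factor whenever $2\le C\le N\le 2C$ and $r\le1/2$.

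## 1. Introduction

An allocation of shared resources has to be maintained as well as found. Routers are rebooted and devices are replaced. An agent who disappears does not announce which resource she has released, and her successor does not know it either. How quickly can the system repair such gaps?

Cigler and Faltings (2013) proposed a simple rule for sharing radio channels. An agent keeps a channel while she succeeds on it, backs off with constant probability after a collision, and otherwise monitors random channels until she finds a free one. They proved convergence for a fixed population and studied restarts by simulation. Their rule uses almost no memory and sends no messages, so one might expect more elaborate protocols to handle restarts far better.

Consider $N$ agents on $N$ channels. After a single restart, one agent has to find one free channel. Random monitoring takes $N$ steps on average, and monitoring in order takes about $N/2$. Other agents could help, but each helper leaves her own channel unused. Now let every agent be restarted with probability $r$ per step. If $h$ channels are free, then $h$ agents are searching, and random monitoring fills about $h^2/N$ channels per step. This balances the $rN$ restarts at $h=N\sqrt r$. So a restart probability of $10^{-4}$ should cost a large system about one percent of its throughput.

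We show that most of this cost is unavoidable, and we determine the avoidable part. Write $d=N-C\ge0$ and
$$H(a,d)=\sqrt a\,\frac{I_{d+1}(2\sqrt a)}{I_d(2\sqrt a)},$$
where $I_d$ is the modified Bessel function of the first kind. Our first three results concern the limit $N\to\infty$, $r\to0$, $d/N\to0$.

- The Cigler–Faltings rule, with one signal value and with restarted agents who begin by monitoring, wastes $(1+o(1))H(rN^2,d)$ channels per step (Theorem 3).
- Every protocol wastes at least $(1-o(1))H(rN^2/2,d)$ channels per step (Theorem 4). This is our main result.
- If $r\ge N^{-\kappa}$ for a constant $\kappa$, the lower bound is attained by protocols that know $N$ and $r$ and use a suitable coordination signal (Theorem 9).
- For all $2\le C\le N\le2C$ and $r\le1/2$, the rule with one signal value is optimal within a constant factor. This also holds for the greedy and polite restarts that Cigler and Faltings simulated (Theorem 8).

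The two ends of the range look as follows, under the assumptions of the first three results.

| Wasted channels per step | Learning rule | Optimum |
|---|---|---|
| $N\sqrt r\gg d+1$ | $N\sqrt r$ | $N\sqrt{r/2}$ |
| $N\sqrt r\ll d+1$ | $rN^2/(d+1)$ | $rN^2/(2d+2)$ |

Fairness needs no separate treatment in this limit, because almost every agent is served in almost every step. We assume throughout that agents cooperate.

Section 2 defines the model and a queue with which we compare protocols. Section 3 analyzes the learning rule, Section 4 proves the lower bound, and Section 5 constructs optimal protocols. Related work and conclusions follow in Sections 6 and 7.

## 2. Preliminaries

### 2.1 Channel Allocation with Restarts

There are $N$ *seats*, each holding one agent, and $C=N-d\le N$ channels with common labels. In each step $t=1,2,\dots$, every agent chooses a channel and either transmits on it or monitors it. She learns one bit: whether another agent transmitted there.

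Before each step, every agent is independently *restarted* with probability $r>0$. This means that she is replaced by a new agent with an empty memory. Agents do not know their seats.

**Definition 1.** A *protocol* determines an agent's action from her private random bits, her feedback so far, the time, and a public coordination signal. It may depend on $N$, $C$ and $r$. The signal may be any random sequence independent of the restarts and the private bits.

**Definition 2.** The *loss* $\ell_t$ is the number of channels that do not have exactly one transmitter in step $t$. The loss of a protocol is $\limsup_T\frac1T\sum_{t\le T}E\ell_t$. Its infimum over all protocols is $L^*$.

We use the abbreviations
$$\lambda=rN,\qquad \theta=rN^2,\qquad m=d+1+\sqrt\theta .$$
The phrase *near full load* refers to any sequence of parameters with $N\to\infty$, $r\to0$ and $d/N\to0$. Equivalently, $m/N\to0$.

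### 2.2 A Reference Queue

**Definition 3.** For $a>0$, let $X$ have the distribution $\pi_a(n)\propto a^n/(n!\,(n+d)!)$ on $n\ge0$, and put $H(a,d)=EX$.

The power series of $I_d$ gives the formula in the introduction.

**Lemma 1.** *Write $H=H(a,d)$.*

1. *$H=a\,E[1/(X+d+1)]$ and $H(H+d)\le a\le H(H+d+1)$. Hence $H=\Theta(a/(d+1+\sqrt a))$. If $d+\sqrt a\to\infty$, then $H$ is asymptotic to the positive root of $h(h+d)=a$.*
2. *$H$ increases with $a$, and $H/a$ decreases.*
3. *$E[X\mid X\le B]\ge H-a/B$.*

*Proof.* We have $n(n+d)\pi_a(n)=a\pi_a(n-1)$ for $n\ge1$. Summing gives $E[X(X+d)]=a$. Dividing by $n+d$ before summing gives the identity in part 1. Jensen's inequality gives the two inequalities, and the rest of part 1 follows. Part 2 holds because $X$ increases stochastically with $a$. Part 3 follows from $E[X;X>B]\le E[X(X+d)]/B$. ∎

In particular, $H(\theta,d)$ and $H(\theta/2,d)$ are both of order $\theta/m=\lambda N/m$. Near full load, a cost of $o(N/m)$ per restart is therefore of lower order.

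**Definition 4.** The *reference queue* starts empty. Jobs arrive as a Poisson process of rate $\nu$. Their sizes are bounded, independent copies of a variable $V\ge0$, independent of the arrivals. When $n$ jobs are present, each is served at speed $d+n$. A job that finds $B$ jobs present is rejected, where $B$ may be infinite. We write $x(t)=\int_0^t(d+n(u))\,du$.

An accepted job of size $V$ that arrives at time $\tau$ is present exactly while $x(t)-x(\tau)<V$.

**Theorem 2.** *With $a=\nu EV>0$, we have $Ex(T)/T\to d+E[X\mid X\le B]$.*

This is an instance of the insensitivity of processor sharing. Zachary (2007, Theorem 1) considers sizes of mean one, arrival rates $\alpha(n)$ and total service rates $\beta(n)$. He proves that a distribution with $\pi(n+1)\beta(n+1)=\pi(n)\alpha(n)$ and $\sum\pi(n)\alpha(n)<\infty$ is stationary for the number of jobs. Here $\alpha(n)=\nu\mathbf 1_{n<B}$ and $\beta(n)=n(n+d)/EV$. Every sufficiently long gap between arrivals empties our queue, so it regenerates and its time averages converge to the stationary mean.

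## 3. The Learning Rule

With one signal value, the rule of Cigler and Faltings is as follows. Each agent either transmits on a channel or is *quiet*.

1. A successful transmitter keeps her channel.
2. After a collision, she becomes quiet with a fixed probability $p\in(0,1)$ and otherwise keeps her channel.
3. A quiet agent monitors a uniformly random channel. If it is free, she transmits there from the next step on.

A restarted agent begins on a uniformly random channel with some probability, and otherwise begins quiet. This probability is $1$ for a *greedy* start, $C/N$ for a *polite* start and $0$ for a *quiet* start. Constants in this section may depend on $p$.

**Theorem 3.**

1. *For $2\le C\le N\le2C$, $r\le1/2$ and any of the three starts, the loss is $O(\theta/m)$.*
2. *Near full load, the loss with a quiet start is $(1+o(1))H(\theta,d)$.*

### 3.1 The Order of the Loss

The process is a finite Markov chain that forgets its state when all agents are restarted. We take expectations under its unique stationary distribution.

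In a given step, let $f$ channels be free and let $c$ have collisions, so that $\ell=f+c$. Let $s=\sum_i(n_i-1)^+\ge c$, where $n_i$ agents transmit on channel $i$. There are $u=d+f-s$ quiet agents. With $z=\ell+d$, we have
$$0\le \ell z-fu\le3sN.\tag{1}$$

The next loss is $\ell-D+A$, where $D$ counts channels that become successful and $A$ counts channels that cease to be. Let $D_0\le D$ count the free channels that become successful, and let $\mu$ be its mean given the state.

A given quiet agent moves to a given free channel with probability at least $(1-r)/C$. Each other agent does so independently with probability at most $1/C$. Since $(1-1/C)^{2C}\ge1/16$, we get $\mu\ge fu/(32C)$. Stationarity gives $E\mu\le ED=EA\le2\lambda$, so $E[fu]=O(\theta)$.

Backing off multiplies the expected surplus on a channel by at most $1-p$. A free channel receives an expected surplus of at most $u^2/(2C^2)$ from quiet agents, and each restart adds at most one. Thus
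$$p\,Es\le E[fu^2]/(2C^2)+\lambda,\tag{2}$$
where the term $\lambda$ is absent for a quiet start. As $u\le2C$, we get $Es=O(\lambda)$, and (1) gives
$$E[\ell(\ell+d)]=O(\theta).\tag{3}$$
Therefore $E\ell=O(\min\{\sqrt\theta,\theta/(d+1)\})$, which proves part 1.

### 3.2 The Leading Constant

With a quiet start, $A$ is binomial with parameters $(C-\ell,r)$ given the state. Also $D\le D_0+c$, and $\mu=fu\alpha(1-\alpha)^{u-1}$ with $\alpha=(1-r)/C$. Note that $\lambda=o(m)$. Stationarity of $\ell^k$ gives
$$E[\ell^k-(\ell-D_0)^k]\le E[(\ell+A)^k-\ell^k].\tag{4}$$
The left side is at least $E[\ell^{k-1}\mu]$. For $k=2,3$, the right side is $O(\lambda m^{k-1})$ by (3). Hence $E[\mu z]=O(\lambda m)$ and $E[\mu z^2]=O(\lambda m^2)$.

Since $u\le z$, inequality (2) now gives $Es=O(E[\mu z]/C)=o(\lambda)$. Moreover,
$$0\le \ell z/C-\mu\le 3sN/C+(fu/C)(r+u/C).$$
Given the state, the mean of $D_0(D_0-1)$ is at most $(fu/C)^2\le32\mu z^2/C$. Together with $ED=EA=r(C-E\ell)$, these bounds give
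$$E\mu\sim\lambda,\qquad E|\ell z/C-\mu|=o(\lambda),\qquad E[D_0(D_0-1)]=o(\lambda m).\tag{5}$$
By passing to subsequences, it suffices to treat two cases.

*Case $m\to\infty$.* By (5) and Jensen's inequality, $E\ell\,(E\ell+d)\le(1+o(1))\theta$. Inequality (4) with $k=2$ gives
$$2E[\ell\mu]\le2\lambda E\ell+\lambda+\lambda^2+ED_0^2,$$
so $E[z\mu]\le\lambda(E\ell+d+o(m))$. Since $\mu\le\ell z/C$, the Cauchy–Schwarz inequality gives $(E\mu)^2\le(E\ell/C)\,E[z\mu]$. Using $E\ell=O(\theta/m)$, we obtain $E\ell\,(E\ell+d)\ge(1-o(1))\theta$. Lemma 1 completes this case.

*Case $d$ constant and $\theta\to\theta_0<\infty$.* Each of the events $A\ge2$, $D_0\ge2$, $c\ge1$ and $AD_0\ge1$ has probability $o(\lambda)$. Equating the probability flows into and out of $\{\ell\ge n\}$ and using (5), we get for each fixed $n\ge1$
$$n(n+d)\Pr(\ell=n)=\theta\Pr(\ell=n-1)+o(\theta).$$
By (3), $E[\ell;\ell>n]=O(\theta/n)$. So the law of $\ell$ tends to $\pi_{\theta_0}$, where $\pi_0$ is the point mass at zero, and
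$$E\ell/\theta\to\sum_{n\ge1}\pi_{\theta_0}(n-1)/(n+d).$$
By Lemma 1, this is also the limit of $H(\theta,d)/\theta$. ∎

## 4. Lower Bound

**Theorem 4.** *Near full load, $L^*\ge(1-o(1))H(\theta/2,d)$.*

In an arbitrary protocol, agents need not own channels, and any action may carry a message. We therefore measure the work needed to discover *who* has disappeared. The proof has three steps.

1. An observer simulates the protocol by inspecting agents, and each unserved agent pays for about one inspection (Lemma 5).
2. The numbers of inspections needed to find the departed agents are bounded below by independent uniform variables (Lemma 6).
3. On every sample path, the observer pays at least as much as a reference queue, up to a small error (Lemma 7).

Put $\eta=\sqrt{m/N}$, $B=\lceil\eta N\rceil$ and $\nu=-N\ln(1-r)$. Fix a horizon $T$, and let step $t$ occur at time $t$. We generate restarts at the points $\tau_1<\dots<\tau_J$ of a Poisson process of rate $\nu$ on $(0,T)$, each in an independent uniform seat. This gives the correct restart probabilities.

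The initial agents are numbered $1,\dots,N$. Restart $j$ removes its *victim* and creates agent $N+j$. Private random bits are attached to these numbers.

### 4.1 The Observer

We let every victim continue as a *ghost*. A ghost runs the protocol and hears the live agents, but affects nobody.

The observer knows the restart times, all private bits and the signal, but not the victims. He keeps a *roster*, to which every agent is added when she is created. By *inspecting* an agent, he learns whether she is live. An inspected ghost is *exposed* and leaves the roster. He also has a sequence of independent *marks*, each equal to 1 with probability $\eta$.

In step $t$, he computes the actions of all roster agents. He then carries out two phases, taking agents in numerical order.

1. He inspects every transmitter whose channel was chosen by at least two roster agents. Let $e_t$ agents be exposed.
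2. Call a remaining roster agent *unserved* unless she is the only remaining roster transmitter on her channel. For each of the $v_t$ unserved agents, he reads the next mark and inspects her if it is 1.

Phase 1 determines the feedback of every roster agent, so the simulation can continue. After step $T$, he inspects the whole roster. Put $w_t=v_t+2e_t$ and $y_t=w_1+\dots+w_t$.

**Lemma 5.** *Let $g_t$ be the number of ghosts on the roster just before step $t$. Then $w_t\ge d+g_t$, and phase 1 makes at most $w_t$ inspections. Moreover,*
$$E\sum_{t\le T}\ell_t\ge Ey_T-dT-(2+1/\eta)\nu T.$$

*Proof.* After phase 1, the roster has $N+g_t-e_t$ agents, of whom at most $C$ are sole transmitters. This gives the first claim.

Consider a channel on which phase 1 inspects somebody. If it has two or more live transmitters, they are all unserved. If it has exactly one, then some other agent on it is a monitor, and so unserved, or is exposed. Counting exposed agents twice therefore covers all inspections.

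Exactly $d+\ell_t$ live agents make no successful transmission, and they include all live unserved agents. So $\ell_t\ge v_t-\gamma_t-d$, where $\gamma_t$ counts unserved ghosts. Each unserved ghost is exposed in phase 2 with conditional probability $\eta$. There are at most $J$ exposures in total, so $\eta E\sum\gamma_t\le\nu T$ and $E\sum e_t\le\nu T$. ∎

### 4.2 Independent Ranks

List the $N$ agents who are live just before $\tau_j$ in the order of their first inspections after $\tau_j$. Let $U_j$ be the position of victim $j$ in this list. At least $U_j$ inspections are made between her removal and her exposure, counting the one that exposes her.

**Lemma 6.** *Given the restart times, $U_1,\dots,U_J$ are independent and uniform on $\{1,\dots,N\}$.*

*Proof.* Condition also on the private bits, the signal and the marks. The vector $U$ is then a function of the sequence of restarted seats, which is uniform on $\{1,\dots,N\}^J$. It suffices to show that this function is injective, since it is then a bijection.

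Given $U$, we reconstruct the inspections in order. For each exposed agent we also determine which restart removed her. The earlier outcomes determine the next agent $i$ to be inspected.

Consider the restarts $j$ since the previous inspection of $i$, or since her creation if there was none. Let $c_j$ count the agents who were live just before $\tau_j$ and have already been inspected after $\tau_j$. This number is known. Indeed, an agent inspected after $\tau_j$ counts exactly if she was created before $\tau_j$ and was either found live or removed by a restart $j'\ge j$.

If $i$ survived the restarts before $j$, her position in list $j$ is $c_j+1$. Hence she is the victim of the first of these restarts with $U_j=c_j+1$, and she is live if there is none. This continues the reconstruction.

All victims are eventually identified. Agent $N+j$ inherits the seat of victim $j$, so the victims determine the seats. ∎

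### 4.3 Comparison with the Queue

Call restart $j$ *unlucky* if more than $2\eta N$ of the next $N$ unread marks at time $\tau_j$ equal 1. By Chernoff's bound, this has probability at most $\exp(-\eta N/3)$. If $j$ is not unlucky and its victim is exposed by step $t$, then
$$y_t-y_{\lfloor\tau_j\rfloor}\ge U_j-2\eta N.\tag{6}$$
This is immediate if the left side is at least $N$. Otherwise, fewer than $N$ marks were read in these steps. Phase 2 then made at most $2\eta N$ inspections, and Lemma 5 bounds the others.

Run the reference queue with capacity $B$, arrival times $\tau_j$ and sizes
$$V_j=\bigl(U_j-2\eta N-2(d+B)\bigr)^+.$$
By Lemma 6, it satisfies Definition 4. A protocol may search faster than this queue for a while in order to save work later. The next lemma shows that the saving does not exceed the investment.

**Lemma 7.** *For every integer $t\le T$, we have $x(t)\le y_t+Nb_t$, where $b_t$ counts the unlucky restarts before time $t$.*

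*Proof.* We use strong induction, the case $t=0$ being trivial. Suppose first that every job present at some time in $(t-1,t)$ has a victim who is still on the roster just before step $t$. Then $x(t)-x(t-1)\le d+g_t\le w_t$, and we apply the hypothesis at $t-1$.

Otherwise, some job $j$ is present at time $t-1$ although its victim was exposed by step $t-1$. Then $0\le x(t-1)-x(\tau_j)<V_j$. The slope of $x$ is at most $d+B$, so
$$x(t)-x(\lfloor\tau_j\rfloor)<V_j+2(d+B)=U_j-2\eta N.$$
If $j$ is unlucky, we bound this by $N$. Otherwise, (6) bounds it by $y_t-y_{\lfloor\tau_j\rfloor}$. In both cases we apply the hypothesis at $\lfloor\tau_j\rfloor$. ∎

*Proof of Theorem 4.* Combine Lemmas 5 and 7, divide by $T$ and let $T\to\infty$. By Theorem 2 and Lemma 1, every protocol has loss at least
$$H(a,d)-a/B-\nu\bigl(2+1/\eta+N\exp(-\eta N/3)\bigr),\qquad a=\nu EV.$$
Here $a\sim\theta/2$, so $H(a,d)\sim H(\theta/2,d)=\Theta(\lambda/\eta^2)$. Since $\eta N\ge\sqrt N$, the subtracted terms are $O(\lambda/\eta)$. ∎

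The proof still applies if every agent knows her own number and all restart times are announced in advance. Only the identity of the victims has to be hidden.

### 4.4 Bounds for $N\le2C$

**Theorem 8.** *For $2\le C\le N\le2C$ and $r\le1/2$,*
$$L^*=\Theta\!\left(\frac{rN^2}{d+1+N\sqrt r}\right).$$
*For fixed $p$, the rule of Section 3 attains this order with any of the three starts.*

*Proof.* Theorem 3 gives the upper bound. Theorem 4 gives the lower bound when $m/N$ is below some absolute constant. Otherwise $\theta/m=O(rC)$, and it suffices to show that $L^*\ge rC/4$.

Condition on the past, the signal, and the actions that the current agents would take in the next step. The seats then act independently. At least $C/2$ channels are chosen by a new agent with probability at most $1/2$. Fix one of them.

If a current agent would transmit on it, her seat does so with probability between $1/2$ and $1-r/2$. Whatever the other seats do, the channel is then lost with probability at least $r/2$. If no current agent would, the number of transmitters is binomial with $N\ge2$ trials, and it equals one with probability at most $1/2$. ∎

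## 5. Optimal Protocols

**Theorem 9.** *Near full load, if $r\ge N^{-\kappa}$ for a constant $\kappa$, then $L^*=(1+o(1))H(\theta/2,d)$.*

We give one protocol for small $m$ and one for large $m$. In both, an *owner* keeps her channel until she is restarted. A channel lacking an owner is a *hole*, and the agents who are not owners form the *pool*. The pool visits the channels in cyclic order. The difficulty is to organize these visits while its membership changes.

The signal consists of a periodic clock and, in the second protocol, public random choices. A probability is *negligible* if it is $N^{-\omega(1)}$. Since $r\ge N^{-\kappa}$, a negligible probability times a polynomial in $N$ is $o(\theta/m)$.

### 5.1 Protocol for $m\le N^{1/20}$

Reserve one *control channel*, which is not counted as a hole, and arrange the other $C-1$ channels in a cycle. With $h$ holes, the pool has $d+h+1$ members. The *roles* in the pool are one chair and some number $k$ of numbered patrollers. Role holders know $k$ and a *pointer* into the cycle.

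On the control channel, agents can announce the largest of the bit strings they hold. In the $i$-th step, those transmit whose string matches the bits announced so far and has a 1 in position $i$. The others monitor. Strings begin with a 1, so silence means that none is left. Repetition lists the strings in decreasing order.

Let $B=\lceil N^{1/5}\rceil$ and $F=\lceil\sqrt N\rceil$. Time is divided into *frames* of length $F'=F+O(B\log^2N)$. At the start of a frame, every pool member draws a *name* of $\lceil\log^2N\rceil$ random bits. Agents created later stay silent until the next frame. A frame has three parts.

1. **Call (two steps).** In the first step the chair transmits on the control channel. So does each pool member who has no role or found a hole in the previous frame. In the second step the chair transmits only if she succeeded, and the other members monitor. Silence in this step announces a meeting.
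2. **Meeting.** The members announce the pointer, or use a default if nobody holds it. They list up to $B$ holes found in the previous frame, and then up to $2B+1$ names. The holder of each listed name transmits once more and withdraws if she collides. Old roles lapse. The first listed members receive one listed hole each, transmit there, and become owners if they succeed. The next becomes chair, and the other listed members become patrollers. Invalid entries are ignored. If there is no meeting, the chair transmits throughout this part.
3. **Patrol ($F$ steps).** The chair transmits on the control channel. In each step, patroller $i$ monitors the $i$-th channel after the pointer, and the pointer advances by $k$.

A frame is *bad* if two names coincide, or if an agent is restarted during it who began it with a role or drew one of the $2B+1$ largest names. Given the past, this has probability $O(rBF)$. A frame is *crowded* if it begins with more than $B$ holes. It is *regular* if it is neither bad nor crowded.

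Consider a frame that is not bad, and let $h'$ of its initial holes remain after part 2. Then all roles are held and
$$k\ge\min\{d+h',B\},\qquad\text{with }k=d+h'\text{ if the frame is regular.}\tag{7}$$
If there is a meeting, this follows by counting the listed members. If there is none, the previous frame had no restart and ended with a role for every member, so the roles carry over.

The pointer is preserved between consecutive frames that are not bad. Put $W=\lceil N/F\rceil+2$. By (7), the pointer keeps moving while an old hole remains, which gives the following property.

> (∗) In $W$ consecutive frames that are not bad, each initial hole is filled, unless one of these frames is crowded and fills $B$ holes.

**Lemma 10.** *At every sufficiently late time, the probability of more than $B$ holes is negligible.*

*Proof.* Group the frames into blocks of $W\lceil\log N\rceil$. Given the past, $W$ consecutive frames include a bad one with probability $O(rBN)\le N^{-1/2}$. A block has $O(\theta\log N)=o(B)$ restarts in expectation.

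Except with negligible probability, a block therefore has $W$ consecutive frames that are not bad, and at most $B/2$ restarts. By (∗), it takes $h$ holes to at most $\max\{B/2,h-B/2\}$. After $N$ such blocks there are at most $B/2$ holes, and during one more there are at most $B$. A union bound over these blocks finishes the proof. ∎

**Lemma 11.** *The protocol has loss at most $(1+o(1))H(\theta/2,d)$.*

*Proof.* Generate the restarts of owners by a Poisson process of rate $\nu=-(C-1)\ln(1-r)$. Its point $\tau_j$ selects a uniform channel of the cycle and restarts the owner, if there is one. Let $U_j\in\{1,\dots,C-1\}$ be the distance from the current pointer forward to this channel, using the default if the pointer is undefined. The $U_j$ are independent, uniform and independent of the times.

Call the hole created at $\tau_j$ *active* in a later frame $i$ if two conditions hold:

- All frames from the one preceding its creation through frame $i$ are regular.
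- The pointer moves fewer than $U_j$ places between $\tau_j$ and the end of frame $i$.

Let $a_i$ holes be active in frame $i$. Let $y$ start at zero and grow at rate $d+a_i$ during that frame. In a regular frame, (7) gives $k\ge d+a_i$.

Run the reference queue with infinite capacity, arrivals $\tau_j$ and sizes $V_j=U_j+\Delta$, where
$$\Delta=2BF'+(F'/F-1)N=o(N).$$
We claim that $y\le x$ at all frame boundaries. If the jobs of all holes active in frame $i$ remain in the queue throughout it, then $x$ grows at least as fast as $y$ in that frame. Otherwise, the job of some active hole $j$ has left. From the start of the frame containing $\tau_j$ to the end of frame $i$, the function $x$ then grows by at least $V_j$. Over the same interval, $y$ grows by at most $(d+B)F'+(F'/F)U_j\le V_j$. The claim follows by induction.

By Theorem 2 and Lemma 1, the mean number of active holes is at most $H(\nu EV,d)\sim H(\theta/2,d)$.

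Now consider a hole that is present but inactive in frame $i$. Suppose that the last $W+2$ frames, including $i$, are regular. By (∗), frame $i$ is then the one in which the hole is created, found or filled. Such holes contribute $O(\lambda F)$ to the loss. The last $W+2$ frames include an irregular one with probability $O(rBN)=O(\lambda B)$. By Lemma 10, this case contributes $O(\lambda B^2)$.

Owned channels suffer collisions only in bad frames, at most $B$ per frame. The control channel is lost only in bad frames and frames with a meeting. Every meeting after the first can be charged to a restart, a filled hole or an irregular frame, each charged at most twice. These losses are $O(\lambda F)$ per step.

The total overhead is $O(\lambda\sqrt N)=o(\lambda N/m)$. ∎

### 5.2 Protocol for $m>N^{1/20}$

The pool size is now concentrated, so a fixed schedule suffices. Fix $0<\delta\le1/100$. Let $h_*>0$ solve $h_*(h_*+d)=\theta/2$, so that $h_*\sim H(\theta/2,d)$. Put
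$$k=\lceil d+h_*\rceil=\Theta(m),\qquad P=\lceil C/k\rceil,\qquad \eta=\sqrt{k/N},\qquad M=k/(\eta h_*).$$
Then $rCP/2\sim h_*$, $M\ge1/\eta$ and $\lambda M=O(\eta k)$.

Divide the channels into $P$ classes of size $k$, the last possibly smaller. Patrol steps visit the classes cyclically, and $P$ such steps form a *tour*. Cut this schedule into *epochs* of $\Theta(M)$ patrol steps. If $M\ge P$, each epoch consists of whole tours. Otherwise, cut every tour in the same way. The channels visited in an epoch form its *zone*, and the distinct zones partition the channels.

Each epoch begins with an election for $k$ *posts*.

1. **Election.** Old posts lapse, and the owners of channels $1,\dots,k$ stay silent. For each $i=0,\dots,\lceil\log_2(N/k)\rceil$ there are $\lceil\delta^{-3}\rceil$ steps. In each, a pool member without a post transmits with probability $2^{-i}$ on a uniformly random one of these channels. If she succeeds, she wins that post and transmits there until the election ends. Agents created during an epoch wait for the next one.
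2. **Patrol.** In each step, the signal gives a fresh uniform injection from the visited class to the posts. Each post holder monitors the channel assigned to her. If it is free, she becomes its owner and leaves her post.

An election takes $R=O_\delta(\log(1/\eta))$ steps, so $R=o(M)$ and $R=o(P)$. Consecutive visits to a class are thus at most $P'=(1+o(1))P$ steps apart. Elections add $O(kR/M)=o(h_*)$ to the loss.

**Lemma 12.** *In every sufficiently late epoch, except with negligible probability, at most $5\delta k$ posts are vacant in each patrol step.*

*Proof.* Each assertion below holds except with negligible probability, since $k=\Omega(N^{1/20})$. First, an epoch has $O(\eta k)$ restarts in expectation, and hence at most $\delta k/2$.

*The pool is large enough.* Generate the restarts of owners by giving each channel an independent coin of bias $r$ before each step. A channel whose coin has come up since its last scheduled visit is a hole. The number of such channels is a sum of independent indicators with mean at least $(1-o(1))rkP^2/2\sim h_*$. By Chernoff's bound, the election starts with $u\ge(1-\delta)k$ pool members.

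*The election succeeds.* Take the least $i$ with $u2^{-i}\le k$, so that $u2^{-i}\ge k/2$. While there have been fewer than $(1-2\delta)k$ wins, at least $\delta u/2$ contenders and $2\delta k$ vacant posts remain. In a step with this $i$, between $\delta k/5$ and $2k$ contenders transmit, by Chernoff's bound. Given their number, each vacant post is won with probability at least $0.19\delta$. Changing one choice changes the number of wins by at most two, so the bounded differences inequality gives at least $\delta^2k/3$ wins. Thus the election reaches $(1-2\delta)k$ wins.

It follows that at most $5\delta k$ posts are vacant as long as the epoch has filled at most $2\delta k$ holes.

*Few patrollers leave.* Let $Z$ be the number of holes in the zone when the epoch starts, and $Z'$ the number when the zone's next epoch starts. Between these times, $O(\lambda M)=o(k)$ coins of the zone come up in expectation. So at most $\delta k/4$ new holes appear there.

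Suppose $Z\ge\delta k$, and fix $\lceil\delta k\rceil$ of the holes. If the epoch fills fewer than $\delta k/2$ holes, then at least $\delta k/2$ of the fixed holes are assigned to vacant posts at their first visits. All these visits occur with at most $5\delta k$ vacancies. For a given set of $j$ holes, this has probability at most $(5\delta)^j$. The union bound $2^{\lceil\delta k\rceil}(5\delta)^{\delta k/2}$ is negligible.

In all cases, therefore, $Z'\le\max\{Z-\delta k/4,\,5\delta k/4\}$. Applying this to the preceding $N$ epochs of the zone gives $Z\le5\delta k/4$. The current epoch then fills at most $Z+\delta k/4\le2\delta k$ holes. ∎

*Proof of Theorem 9.* Theorem 4 gives the lower bound, and Lemma 11 covers $m\le N^{1/20}$. It remains to count the holes in the second protocol.

The mean number of holes awaiting their first scheduled visit is at most $rC(P'+1)/2=(1+o(1))h_*$. Each visit that misses a hole prolongs it by at most $P'$ steps. In a step with at most $5\delta k$ vacant posts, the expected number of misses is at most $5\delta/(1-5\delta)\le6\delta$ times the expected number of holes filled. Holes are filled at a long-run rate of at most $rC$.

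By Lemma 12, misses thus add at most $6\delta\,rCP'+o(h_*)$ to the loss. The total is at most $(1+12\delta+o(1))h_*$, and $\delta$ is arbitrarily small. ∎

## 6. Related Work

The closest work is that of Cigler and Faltings (2013), from whom we take the feedback model, the learning rule and the restart process. Their results on restarts are experimental. Danassis and Faltings (2019) add quotas and incentives to the rule and refine its convergence bound for a fixed population.

Changing populations also appear in multi-player bandits, surveyed by Boursier and Perchet (2024). Rosenski, Shamir, and Szlak (2016) obtain regret $\tilde O(\sqrt{xT})$ for $x$ arrivals and departures in $T$ steps. They assume that players do not outnumber arms, and their bound hides polynomial factors in both numbers. Their players must also learn the qualities of the arms. Our channels are identical, so our lower bound isolates the cost of finding vacancies. We know of no earlier lower bound for arbitrary protocols in the restart model.

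The square-root tradeoff between inspection and undetected failure is classical (Barlow, Hunter, & Proschan, 1963). So is the advantage of cyclic over random polling, which Cho and Garcia-Molina (2000) analyze for refreshing databases. Van der Boor, Borst, and van Leeuwaarden (2021) bound the throughput of load balancers with a given probing rate. These works have a central inspector. In our setting the inspectors are the agents who lack a channel, their number fluctuates with the failures, and they can fail themselves. The fluctuation is what produces the Bessel function.

Several of our tools are borrowed. Insensitivity is a classical property of symmetric queues (Kelly, 1979). Lemma 6 is a form of the principle of deferred decisions. The announcements in Section 5.1 are the standard binary countdown method, and the elections in Section 5.2 are a thinned version of the Musical Chairs routine of Rosenski et al.

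## 7. Conclusions

Near full load, no protocol asymptotically outperforms the quiet-start Cigler–Faltings rule run at half the restart rate. When the restart probability is at least inverse polynomial, this performance can be reached. The possible saving is a factor of $\sqrt2$ when restarts are frequent and a factor of 2 when they are rare. By Lemma 1, it never exceeds 2.

Our optimal protocols rely on knowing $N$ and $r$, on common channel labels and on a clock. The learning rule needs none of these, and we do not know how much of the saving remains without them. We have also not treated $N\gg C$, where agents must take turns and the cost of maintaining fairness has to be counted as well.
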